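# Uniqueness and Optimality of Canonical Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A canonical noise distribution (CND) is an additive noise that exactly matches a given $f$-DP guarantee. A guarantee can have several CNDs, and we ask when this happens and which one should be used. We prove that the CND is unique if and only if the density constructed by Awan and Vadhan is a positive step function with jumps only at multiples of $1/2$. Otherwise there are uncountably many. For every $f$ we then give a lower bound on worst-case mean squared error, and identify the only noise distribution that can attain it.

For $\mu$-Gaussian DP with $\mu\le\sqrt{2\pi}$ the bound is attained. This gives the minimum-variance noise in closed form: it is a non-Gaussian CND, built from a Jacobi theta function. Its advantage over Gaussian noise is extremely small for small $\mu$. For large $\mu$ the optimal variance is of order $\mu^{-1}e^{-\mu^2/8}$, compared with $\mu^{-2}$ for the Gaussian. Finally, Gaussian noise fails to be optimal for Gaussian DP at every $\mu$ and in every dimension.

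## 1 Introduction

Differential privacy (DP; Dwork et al., 2006) requires that adjacent databases be hard to distinguish from a mechanism's output. In the $f$-DP framework of Dong, Roth and Su (2022), this difficulty is specified by a tradeoff function $f$. Awan and Vadhan (2023) called an additive noise *canonical* if it meets the guarantee $f$ exactly. They constructed a canonical noise distribution (CND) for every symmetric nontrivial $f$, and used it to obtain optimal private tests.

For Gaussian DP (GDP), they observed that their construction and the normal distribution are two different CNDs. Their testing results cannot separate the two, since all CNDs give the same power. An analyst who reports the noisy statistic also cares about its error. In this paper we ask: *for which guarantees is there a choice of canonical noise, and what can be gained by choosing well?*

We answer the first part for all $f$. The guarantees with a unique CND form an explicit class of piecewise linear functions. It contains pure DP and the guarantees of the discrete Gaussian and Skellam mechanisms. It contains no $(\epsilon,\delta)$-DP guarantee with $\delta>0$.

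For the second part, we start from any CND $N$ and center it given its fractional part:
$$N^*=N-\mathbb E[N\mid N \bmod 1].$$
No $f$-DP mechanism for a real statistic has worst-case mean squared error below $\operatorname{Var}(N^*)$. However, adding $N^*$ need not protect against non-integer changes in the statistic. We prove that it does for $\mu$-GDP with $\mu\le\sqrt{2\pi}\approx2.51$, so that $N^*$ is the unique optimal noise in this range. As $\mu\to\infty$, a second CND comes within a factor $10/(3\pi)<1.07$ of the optimum and is exponentially more accurate than the Gaussian.

**Organization.** Section 2 collects background. Section 3 characterizes uniqueness, and Section 4 gives the lower bound. Section 5 treats Gaussian DP. Complete proofs are in Appendix A.

**Related work.** Awan and Dong (2022) proved that pure DP has a unique CND. Theorem 3.2 turns this example into a classification and settles the case $\delta>0$, which they also mention.

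Awan and Ramasethu (2024) is the closest work on optimality. They show that CNDs match an anti-concentration bound at half-integers. They also show that a log-concave CND, such as the Gaussian, is stochastically smallest among noises that match its privacy at *every* shift. That requirement is stronger than $f$-DP, and Section 5 shows that it cannot be relaxed to $f$-DP.

Geng and Viswanath (2016) found the minimum-variance noise for pure DP, the staircase distribution. Theorem 5.1 is the counterpart for GDP. For integer statistics, Ghosh, Roughgarden and Sundararajan (2012) proved that geometric noise is optimal under pure DP. Canonne, Kamath and Steinke (2020) showed that the discrete Gaussian matches the concentrated DP of the Gaussian with no greater variance. Neither distribution protects a real-valued statistic.

Non-Gaussian noise is known to help under other constraints, including a Kullback–Leibler bound (Alghamdi et al., 2022) and a single pair $(\epsilon,\delta)$ (Liu, Selvi and Wiesemann, 2026). Here the competitor must satisfy the Gaussian's entire tradeoff curve. Gaussian noise has asymptotic optimality properties in high dimension (Dong, Su and Zhang, 2021; Wei, Bienstock and Polychroniadou, 2026). The Hammersley–Chapman–Robbins inequality, used for privacy by Nikolov and Tang (2024), bounds the variance of $\mu$-GDP noise below by $1/(e^{\mu^2}-1)$, which is not sharp.

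We borrow two classical ideas. The variable $N^*$ is the error of the Pitman (1939) estimator of an integer location parameter, and our reduction to additive mechanisms is a Hunt–Stein averaging argument.

## 2 Background

The *tradeoff function* of distributions $P,Q$ is
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\mathbb E_P\phi\le\alpha\},$$
where $\phi$ ranges over tests. Throughout, $f$ is a symmetric tradeoff function other than $1-\alpha$. Its fixed point is $c<1/2$. We write $g=1-f$, which is continuous, concave and nondecreasing, with $g(1)=1$.

We scale statistics to have sensitivity one. A mechanism $M(\theta)$ for a real statistic $\theta$ satisfies $f$-DP if $T(M(\theta),M(\theta'))\ge f$ whenever $|\theta-\theta'|\le1$. A noise $N$ satisfies $f$-DP if $\theta+N$ does. The guarantee $\mu$-GDP corresponds to $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

**Definition 2.1** (Awan and Vadhan, 2023). A variable $N$ with continuous cdf $F$ is a *CND* for $f$ if

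1. $T(N,N+m)\ge f$ for all $m\in[0,1]$,
2. $T(N,N+1)=f$,
3. $T(N,N+1)(\alpha)=F(F^{-1}(1-\alpha)-1)$ for $\alpha\in(0,1)$,
4. $N$ is symmetric about zero.

**Proposition 2.2** (Awan and Vadhan, 2023, Section 3). *Every CND satisfies*
$$F(x+1)=g(F(x))\quad\text{whenever }F(x)>0.\tag{1}$$
*There is a CND $F_0$ that is linear on $[-1/2,1/2]$, with $F_0(-1/2)=c$. Its density $p_0$ is even, and nonincreasing on $(-1/2,\infty)$. The distribution $N(0,1/\mu^2)$ is a CND for $G_\mu$.*

For a symmetric noise $N$ and $\gamma\ge1$, put
$$\delta_m(\gamma)=\sup_B\{P(N\in B)-\gamma P(N\in B+m)\}.$$
If $N$ has density $p$, this equals $\int(p(y)-\gamma p(y+m))_+dy$. One symmetric tradeoff function lies above another exactly when its $\delta$ curve lies below the other's (Dong, Roth and Su, 2022, Section 2.4). Given properties 2 and 4, property 1 is therefore equivalent to
$$\delta_m(\gamma)\le\delta_1(\gamma)\quad\text{for all }m\in[0,1],\ \gamma\ge1.\tag{2}$$

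## 3 Uniqueness of canonical noise

We produce new CNDs by changing coordinates. Call $h:\mathbb R\to\mathbb R$ a *warp* if it is an odd increasing homeomorphism with $h(x+1)=h(x)+1$. Every warp fixes the multiples of $1/2$.

**Lemma 3.1.** *Let $N$ be a CND for $f$ and let $h$ be a warp. Then $h(N)$ satisfies properties 2–4. If $h(N)$ has a density that is nonincreasing on $(0,\infty)$, then it is a CND for $f$.*

*Proof sketch.* A warp commutes with the unit shift. The second claim adapts Awan and Vadhan's proof of property 1 for $F_0$. ∎

We call the intervals $I_j=(j/2,(j+1)/2)$, $j\in\mathbb Z$, *cells*.

**Theorem 3.2.** *The following are equivalent.*

1. *There is exactly one CND for $f$.*
2. *The density $p_0$ is a positive constant on each cell.*
3. *We have $f(0)=1$, and $f$ is affine between consecutive points of $\{g^{\circ k}(c),\,g^{\circ k}(1/2):k\in\mathbb Z\}$.*

*If these conditions fail, $f$ has uncountably many CNDs.*

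*Proof sketch.* Under condition 2, every CND is $p_0$ times a periodic measure. Privacy in the far tail makes that measure monotone on each cell, and symmetry then makes it uniform. Otherwise, a small warp keeps the tail monotone. Its privacy cost at shift $m$ is a small multiple of $1-m$, which is covered by the slack of $F_0$ at that shift. ∎

**Corollary 3.3.** *Let $K$ be symmetric and log-concave with support $\mathbb Z$, and let $U\sim\mathrm{Unif}(-1/2,1/2)$ be independent of $K$. Then $K+U$ is the only CND for $T(K,K+1)$. In contrast, there are uncountably many CNDs for $(\epsilon,\delta)$-DP with $\delta>0$, and for any $f$ that is strictly convex on some interval.*

*Proof.* Log-concavity gives $K+U$ a monotone likelihood ratio for the unit shift, so its cdf satisfies (1). This cdf is symmetric and linear on $[-1/2,1/2]$, so it equals $F_0$, and condition 2 holds. The other guarantees violate condition 3. ∎

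The first statement covers discrete Gaussian and symmetric Skellam variables. For discrete Laplace $K$, it recovers the result of Awan and Dong (2022).

## 4 The smallest possible error

Let $N$ be a CND for $f$. By (1) and convexity, $1-F(x+1)\le2f(1/2)(1-F(x))$ for $x\ge0$. Since $2f(1/2)<1$, all moments of $N$ are finite. Define
$$N^*=N-\mathbb E[N\mid N\bmod1],\qquad V=\operatorname{Var}(N^*)=\mathbb E\operatorname{Var}(N\mid N\bmod1).$$

**Theorem 4.1.** *Every real-valued $f$-DP mechanism $M$ satisfies*
$$\sup_{\theta\in\mathbb R}\mathbb E(M(\theta)-\theta)^2\ge V.$$
*If an $f$-DP noise $N'$ has $\mathbb E N'^2=V$, then $N'$ has the distribution of $N^*$.*

*Proof sketch.* Averaging over $\theta$ reduces the problem to a single error distribution, which we write as $h(N)$ with $h$ nondecreasing. Privacy forces $h(x+1)\ge h(x)+1$, so $h$ cannot reduce the conditional variance given $N\bmod1$. ∎

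The mechanism in Theorem 4.1 may be biased or non-additive. Whether the bound is attained depends on $f$.

**Example 4.2** (Pure DP). Here $N=K+U$ with $K$ discrete Laplace, so $N^*=K$. This noise gives no privacy at non-integer shifts, and hence no $\epsilon$-DP noise attains $V$.

## 5 Application to Gaussian differential privacy

Let $Z\sim N(0,1/\mu^2)$ have density $\varphi$, and set $\tau=2\pi^2/\mu^2$. The density of $Z\bmod1$ is the theta function $\Theta(x)=\sum_{k\in\mathbb Z}\varphi(x+k)$. Taking $N=Z$ in Section 4 gives $N^*=h_\mu(Z)$, where
$$h_\mu(x)=x+\frac{\Theta'(x)}{\mu^2\Theta(x)}=\frac{\sum_k k\,e^{-\mu^2(x-k)^2/2}}{\sum_k e^{-\mu^2(x-k)^2/2}}.$$
Thus $h_\mu$ is a soft rounding to the integers. Let $V_\mu=\operatorname{Var}(h_\mu(Z))$, and let $R_\mu$ be the infimum of the worst-case mean squared error over all $\mu$-GDP mechanisms.

### 5.1 The optimal noise

**Theorem 5.1.** *For every $\mu>0$,*
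$$R_\mu\ge V_\mu=\frac1{\mu^2}\left(1-\sum_{n\ge1}(-1)^{n+1}\frac{2n\tau\,e^{-n^2\tau}}{\sinh n\tau}\right).\tag{3}$$
*If $\mu\le\sqrt{2\pi}$, then $h_\mu(Z)$ is a CND for $G_\mu$. In this range $R_\mu=V_\mu$, and $h_\mu(Z)$ is the unique $\mu$-GDP noise distribution with smallest second moment.*

*Proof sketch.* The Jacobi triple product gives a Fourier series for $h_\mu$, from which we show that $h_\mu(Z)$ is unimodal. Lemma 3.1 and Theorem 4.1 then apply. ∎

The mechanism releases $\theta+h_\mu(Z)$. For non-integer $\theta$ this differs from $h_\mu(\theta+Z)$, so its privacy does not follow from post-processing. Because the noise is a CND, the optimal tests and free $p$-values of Awan and Vadhan remain available.

**Remark 5.2.** The fraction of variance saved is $1-\mu^2V_\mu$, which is asymptotic to $8\pi^2\mu^{-2}e^{-4\pi^2/\mu^2}$ as $\mu\to0$. It is about $2.35\%$ at $\mu=\sqrt{2\pi}$, about $0.1\%$ at $\mu=2$, and below $10^{-15}$ at $\mu=1$. At strong privacy levels, (3) therefore certifies that the Gaussian is optimal for practical purposes. By comparison, the Hammersley–Chapman–Robbins bound at $\mu=1$ leaves room for a saving of over $40\%$.

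### 5.2 Large privacy budgets

For large $\mu$ the choice of CND matters much more. Let $\tilde h$ be the warp whose derivative is proportional to $\varphi$ on $(1/2,1)$. Then $\tilde h(Z)$ has constant density on $(1/2,1)$, whereas $F_0$ has constant density on $(-1/2,1/2)$.

**Theorem 5.3.** *For every $\mu>0$, $\tilde h(Z)$ is a CND for $G_\mu$. As $\mu\to\infty$,*
$$\left(\frac\pi2-o(1)\right)\Phi(-\mu/2)\le R_\mu\le\operatorname{Var}(\tilde h(Z))\le\left(\frac53+o(1)\right)\Phi(-\mu/2).$$

*Proof sketch.* The noise is unimodal, and log-concavity of $\Phi$ bounds its tails. The lower bound keeps two lattice points in the conditional variance. ∎

For example, at $\mu=6$ the explicit bound (9) gives variance below $0.0023$, against $0.0278$ for the Gaussian.

### 5.3 Vector-valued statistics

A warp uses the lattice generated by one extreme shift. Under Euclidean sensitivity, every direction has an extreme shift. An improvement is nevertheless possible.

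**Theorem 5.4.** *For every $d\ge1$ and $\mu>0$, there is a spherically symmetric noise $N$ in $\mathbb R^d$ such that $T(N,N+v)\ge G_\mu$ for all $\|v\|_2\le1$ and $\mathbb E\|N\|_2^2<d/\mu^2$.*

*Proof sketch.* We perturb the Gaussian density so that, to first order, every one-dimensional projection is approximately warped. A slight dilation pays for the approximation. ∎

## 6 Discussion

Matching a tradeoff function determines the noise only in the lattice cases of Theorem 3.2. For Gaussian DP with $\mu\le\sqrt{2\pi}$, the remaining freedom is enough to reach the optimum over all mechanisms.

We have not determined $R_\mu$ exactly for $\mu>\sqrt{2\pi}$. That threshold comes from our proof of unimodality, and we do not claim it is sharp. Theorem 5.3 also leaves a gap between $\pi/2$ and $5/3$. It remains open which other $f$ attain the bound of Theorem 4.1, and which noise is optimal for $d\ge2$.

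## Appendix A: Proofs

Statements about densities hold up to null sets.

### A.1 Proof of Lemma 3.1

The bijection $h$ sends the pair $(N,N+1)$ to $(h(N),h(N)+1)$, which gives property 2. The new cdf is $F\circ h^{-1}$, which is continuous, and the new quantile function is $h\circ F^{-1}$. This gives property 3. Property 4 holds because $h$ is odd.

Let $q\ge0$ be any even function that is nonincreasing on $(0,\infty)$. For $\gamma\ge1$ and $0\le m\le m'$,
$$(q(y)-\gamma q(y+m))_+\le(q(y)-\gamma q(y+m'))_+.\tag{4}$$
Indeed, if the left side is positive, then $|y+m|>|y|$. Hence $y+m>0$ and $q(y+m')\le q(y+m)$. Integrating (4) with $m'=1$ gives (2). ∎

### A.2 Proof of Theorem 3.2

By (1), on the support of $p_0$ the ratio
$$r(x):=p_0(x+1)/p_0(x)=g'(F_0(x))\tag{5}$$
is nonincreasing. It is at most 1 for $x>-1/2$. Set $r=0$ to the right of the support.

**Conditions 2 and 3 are equivalent.** If $f(0)<1$, then $F_0(x)>0$ implies $F_0(x+1)\ge g(0)>0$, so the support is bounded. If $f(0)=1$, symmetry of $f$ gives $g(u)<1$ for $u<1$, so the support is $\mathbb R$. In that case the points listed in condition 3 are the values $F_0(j/2)$. Since $p_0$ is constant on $I_{-1}$ and $I_0$, the equivalence follows from (5).

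**Condition 2 implies uniqueness.** Let $\pi_j>0$ be the value of $p_0$ on $I_j$, and let $r_j=\pi_{j+2}/\pi_j$. This sequence is nonincreasing.

Let $F$ be any CND, with law $\nu$. Symmetry gives $F(0)=1/2$. Also $F(-1/2)>0$, since otherwise $f\equiv0$. Symmetry and (1) then give $F(-1/2)=c$. Hence $F=F_0$ on $\frac12\mathbb Z$.

On $F_0(I_j)$ the function $g$ is affine with slope $r_j$. By (1), $\nu(B+1)=r_j\nu(B)$ for Borel $B\subset I_j$. The measure $\omega(dx)=\nu(dx)/p_0(x)$ is therefore 1-periodic and symmetric.

Fix $s\in(0,1/2)$, $\lambda>1$, and a Borel set $B$ such that $B$ and $B-s$ lie in the same cell. Translating by an integer, we may take this cell to be $I_j$ for any large $j$ of the given parity. Apply (2) to $B$, with $m=1-s$ and $\gamma=\lambda/r_j$. The curve $\delta_1$ depends only on $f$, so
$$\pi_j\{\omega(B)-\lambda\omega(B-s)\}\le\frac12\sum_i\pi_i(1-\gamma r_i)_+\le\frac12\sum_{i:\,r_i<r_j/\lambda}\pi_i.\tag{6}$$

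We claim that the last sum is $o(\pi_j)$ as $j\to\infty$ along either parity. Only indices $i>j$ occur. If $\lim r_j>0$, the sum is eventually empty. If $r_j\to0$, then
$$\sum_{i\ge j+2}\pi_i\le\frac{2\pi_jr_j}{1-r_j}=o(\pi_j).$$
For the remaining index $i=j+1$, put $u_j=\pi_{j+1}/\pi_j$. We have $u_{j+2}/u_j=r_{j+1}/r_j\le1$, and this index occurs only if $u_{j+2}<u_j/\lambda$. So along a fixed parity, either it occurs finitely often or $u_j\to0$. This proves the claim.

Letting $j\to\infty$ and then $\lambda\downarrow1$ in (6) gives $\omega(B)\le\omega(B-s)$. Applying this to the reflected set $s-B$ gives the reverse inequality. Thus $\omega$ is a multiple of Lebesgue measure on each cell. Since $F$ is continuous and agrees with $F_0$ at the endpoints of the cells, $F=F_0$.

**If condition 2 fails, there are uncountably many CNDs.** For each small $\eta>0$ we define a positive, even, 1-periodic function $w$, normalized by $\int_0^1dx/w(x)=1$. We also choose constants $b$, $x_0\ge-1/2$, $\gamma_0\ge1$ and $0\le\rho<1/\gamma_0$, none depending on $\eta$, such that:

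- **(A)** $p_0w$ is nonincreasing on $(b,\infty)$.
- **(B)** If $x<x'\le x+1$ and $p_0(x)>\gamma_0p_0(x')$, then $x'\ge b$.
- **(C)** $p_0(x+1)\le\rho\,p_0(x)$ for $x>x_0$, and the left limit $\beta$ of $p_0$ at $x_0+1$ is positive.

*Case 1: $p_0$ is nonconstant on some cell.* Let $J+1$ be the leftmost such cell in $(0,\infty)$, and write $J=(a,b)$. Then $a\ge-1/2$, the density $p_0$ is a positive constant on $J$, and $r$ is nonconstant on $J$. Take $w\propto(1+r)^{-\eta}$ on $J$, with $\eta\le1$, and extend it evenly and periodically.

To check (A), let $x\in J$ and $k\ge1$. Then
$$p_0(x+k)w(x+k)\propto\frac{r(x)}{(1+r(x))^\eta}\,r(x+1)\cdots r(x+k-1),$$
which is nonincreasing in $x$. On the other cells to the right of $b$, both $p_0$ and $w$ are nonincreasing. At each cell endpoint, $w$ has equal one-sided limits. This proves (A).

Set $\gamma_0=1/r(a+)$. The hypothesis of (B) implies $x'>0$, so $p_0(x+1)\le p_0(x')$. Hence $r(x)<r(a+)$, and so $x>a$. Since $p_0$ is constant on $J$ and $p_0(x')<p_0(x)$, we get $x'\ge b$.

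For (C), choose $x_0\in J$ with $r(x_0-)>0$ and $r(x_0+)<r(a+)$. Such a point exists because $r$ is nonnegative, nonincreasing and nonconstant on $J$. Set $\rho=r(x_0+)$.

*Case 2: $p_0$ is constant on each cell and has bounded support $[-b,b]$.* Take $w\propto1+\eta\cos2\pi x$, and set $\gamma_0=p_0(0)/p_0(b-)$, $x_0=b-1$ and $\rho=0$. Then (A) and (C) are immediate. The hypothesis of (B) forces $x'>0$ and $p_0(x')=0$, which gives (B).

In both cases $h(x)=\int_0^xdz/w(z)$ is a warp. If $N_0\sim F_0$, then $h(N_0)$ has density $p=qW$, where $q=p_0\circ h^{-1}$ and $W=w\circ h^{-1}$. The function $q$ is even and nonincreasing on $(-1/2,\infty)$. The function $W$ is 1-periodic. Its total variation $v$ over a period tends to zero with $\eta$, and $|W-1|\le v$.

Fix $\gamma_*>\gamma_0$ with $\kappa:=1-\gamma_*\rho>0$. Take $\eta$ small enough that
$$\gamma_*\frac{1-v}{1+v}\ge\gamma_0\quad\text{and}\quad(1-v)\kappa\beta\ge3v.$$
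We verify (2) for $m=1-s\in(0,1)$.

First let $\gamma>\gamma_*$. If $p(y)>\gamma p(y+m)$, then $q(y)>\gamma_0q(y+m)$. By (B), $h^{-1}(y+m)\ge b$. By (A), $p(y+1)\le p(y+m)$. So the integrand of $\delta_m(\gamma)$ is at most that of $\delta_1(\gamma)$.

Now let $1\le\gamma\le\gamma_*$. Considering the sign of $q(y)-\gamma q(y+m)$, and using $W(y+m)=W(y-s)$, we get
$$(p(y)-\gamma p(y+m))_+\le W(y)(q(y)-\gamma q(y+m))_++q(y)|W(y)-W(y-s)|.$$
Since $p_0\le1$ is a unimodal density, $\sum_kq(y+k)\le3$. The last term thus integrates to at most $3vs$. Hence
$$\delta_1(\gamma)-\delta_m(\gamma)\ge\int W(y)D(y)\,dy-3vs,$$
where
$$D(y)=(q(y)-\gamma q(y+1))_+-(q(y)-\gamma q(y+m))_+.$$
By (4), $D\ge0$. For $y>y_0:=h(x_0)$, we have $q(y)\ge q(y+m)\ge q(y+1)$, and (C) gives $q(y)-\gamma q(y+1)\ge\kappa q(y)$. For such $y$,
$$D(y)=\min\{q(y)-\gamma q(y+1),\ \gamma[q(y+m)-q(y+1)]\}\ge\kappa[q(y+m)-q(y+1)].$$
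Therefore
$$\int WD\ge(1-v)\kappa\int_{y_0+m}^{y_0+1}q\ge(1-v)\kappa\beta s\ge3vs.$$

This proves (2), so $h(N_0)$ is a CND by Lemma 3.1. Different values of $\eta$ give different warps on $(-1/2,1/2)$, and hence different distributions. ∎

### A.3 Proof of Theorem 4.1

Let $R$ be the worst-case mean squared error of $M$, which we may assume finite. Define
$$H_n(y)=\frac1n\sum_{\theta=1}^nP(M(\theta)-\theta\le y).$$
Applying $f$-DP to the event $(-\infty,y+\theta+1]$ gives
$$P(M(\theta)-\theta\le y+1)\le g\big(P(M(\theta+1)-(\theta+1)\le y)\big).$$
By Jensen's inequality, $H_n(y+1)\le g(\min\{1,H_n(y)+1/n\})$.

The distributions $H_n$ have second moments at most $R$. A subsequence therefore converges weakly to a cdf $H$ with second moment at most $R$. Passing to the limit at continuity points, and then using right-continuity, gives
$$H(y+1)\le g(H(y))\quad\text{for all }y.$$
If $M(\theta)=\theta+N'$, then $H$ is the cdf of $N'$.

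Let $F$ be the cdf of the CND $N$, and put $h=H^{-1}\circ F$, so that $h(N)\sim H$. Suppose $F(x)>0$ and $F(x+1)<1$. If $y<h(x)$, then $H(y)<F(x)$. Since $g$ is strictly increasing where it is below 1,
$$H(y+1)\le g(H(y))<g(F(x))=F(x+1).$$
So $y+1<h(x+1)$, and we conclude that $h(x+1)\ge h(x)+1$.

Let $N_1,N_2$ be conditionally independent copies of $N$ given $N\bmod1$. They differ by an integer and almost surely lie in the interval $\{0<F<1\}$. Hence $|h(N_1)-h(N_2)|\ge|N_1-N_2|$, and
$$R\ge\mathbb E\,h(N)^2=\tfrac12\mathbb E(h(N_1)-h(N_2))^2+\mathbb E\big(\mathbb E[h(N)\mid N\bmod1]\big)^2\ge\tfrac12\mathbb E(N_1-N_2)^2=V.$$

If $\mathbb E\,h(N)^2=V$, then $h(N)-N$ is a function of $N\bmod1$, and $\mathbb E[h(N)\mid N\bmod1]=0$. These two facts give $h(N)=N^*$ almost surely. ∎

### A.4 Proof of Theorem 5.1

Poisson summation and the Jacobi triple product give
$$\Theta(x)=\sum_{n\in\mathbb Z}e^{-n^2\tau}e^{2\pi inx}\propto\prod_{j\ge1}\big|1+e^{-(2j-1)\tau}e^{2\pi ix}\big|^2.$$
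Expanding the logarithm of each factor and differentiating,
$$h_\mu(x)=x+\frac\tau\pi\sum_{n\ge1}(-1)^n\frac{\sin2\pi nx}{\sinh n\tau}.$$
Write $y=2\pi x$, $a_n=2n\tau/\sinh n\tau$ and $b_n=\tau a_n/\pi$. Using $|\sin ny|\le n|\sin y|$, we obtain
$$h_\mu'(x)=1+\sum_{n\ge1}(-1)^na_n\cos ny,\qquad \frac{h_\mu''(x)}{\mu^2}=\sum_{n\ge1}(-1)^{n+1}nb_n\sin ny=B(y)\sin y,\tag{7}$$
where $|B(y)-b_1+4b_2\cos y|\le\sum_{n\ge3}n^2b_n$.

**The variance.** The variable $h_\mu(Z)$ is orthogonal to every square-integrable function of $Z\bmod1$, including $Z-h_\mu(Z)$. Gaussian integration by parts gives
$$V_\mu=\mathbb E[Zh_\mu(Z)]=\mu^{-2}\,\mathbb E\,h_\mu'(Z).$$
Since $\mathbb E\cos2\pi nZ=e^{-n^2\tau}$, this and Theorem 4.1 prove (3).

**Privacy.** Let $\mu\le\sqrt{2\pi}$, so that $\tau\ge\pi$. In this range $a_n$, $b_n$, $b_n/b_1$ and $4b_2/a_1=4\tau/(\pi\cosh\tau)$ are all nonincreasing in $\tau$. At $\tau=\pi$ we have $a_n=b_n$, with
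$$a_1=0.54405\ldots,\quad a_2=0.04693\ldots,\quad a_3=0.003042\ldots,\quad a_4=0.000175\ldots,$$
and $a_{n+1}\le0.06\,a_n$ for $n\ge4$. So for all $\tau\ge\pi$,
$$a_1,b_1\le0.545,\quad\sum_{n\ge2}a_n\le0.051,\quad\sum_{n\ge3}n^2b_n\le0.031,\quad\sum_{n\ge2}n^2b_n\le b_1,\quad4b_2\le0.35\,a_1.$$
With (7), these bounds give
$$h_\mu'(x)\ge0.949-a_1\cos y>0,\qquad0\le B(y)\le0.576-4b_2\cos y.\tag{8}$$
In particular, $h_\mu$ is a warp.

The density of $h_\mu(Z)$ at $h_\mu(x)$ is $\varphi(x)/h_\mu'(x)$. It is nonincreasing for $x>0$ provided that
$$E(x):=x\,h_\mu'(x)+B(y)\sin y\ge0\quad\text{for all }x>0.$$
This is clear when $\sin y\ge0$. Suppose $\sin y<0$, so that $x>1/2$.

If $\cos y\ge0$, then $x\ge3/4$. By (8) and the Cauchy–Schwarz inequality,
$$E(x)\ge\tfrac34(0.949-0.545\cos y)-0.576|\sin y|\ge0.711-\sqrt{0.409^2+0.576^2}>0.$$

If $\cos y<0$, we use $|\sin y|\le2\pi(x-1/2)$ to get $x\ge\frac12+\frac{|\sin y|}{2\pi}\ge0.65|\sin y|$. By (8),
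$$E(x)\ge|\sin y|\,\big\{0.65(0.949+a_1|\cos y|)-0.576-0.35\,a_1|\cos y|\big\}>0.$$

By Lemma 3.1, $h_\mu(Z)$ is a CND. Optimality and uniqueness follow from Theorem 4.1. ∎

### A.5 Proof of Theorem 5.3

The function $\tilde h'$ is continuous, even and 1-periodic. Let $k\ge0$ be an integer. On $(k,k+1/2)$, $\tilde h'$ increases, so $\varphi/\tilde h'$ decreases. On $(k+1/2,k+1)$, the ratio $\varphi(x)/\tilde h'(x)$ is proportional to $\varphi(x)/\varphi(x-k)$, which is nonincreasing. By Lemma 3.1, $\tilde h(Z)$ is a CND.

**Upper bound.** Let $S(u)=P(\tilde h(Z)>u)$, $c=\Phi(-\mu/2)$ and $c_1=\Phi(-\mu)$. On $[1/2,1]$ the function $S$ is linear:
$$S(u)=2c(1-u)+c_1(2u-1).$$
For $u=\tilde h(x)\in(0,1/2)$ we have $1-u=\tilde h(1-x)$. Log-concavity of $\Phi$ gives
$$S(u)S(1-u)=\Phi(-\mu x)\,\Phi(-\mu(1-x))\le c^2.$$
As $S(1-u)\ge2cu$, it follows that $S(u)\le c/(2u)$. For $u\ge1$ we have $S(u)\le\Phi(-\mu\lfloor u\rfloor)$. Combining the three ranges,
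$$\operatorname{Var}(\tilde h(Z))=4\int_0^\infty uS(u)\,du\le\frac53c+\frac56c_1+\sum_{k\ge1}(4k+2)\Phi(-k\mu).\tag{9}$$
The right side is $(5/3+o(1))c$.

**Lower bound.** Writing the conditional variance as a sum over pairs,
$$V_\mu=\int_0^1\frac{\sum_{j<k}(k-j)^2\varphi(t+j)\varphi(t+k)}{\Theta(t)}\,dt\ge\int_0^1\frac{\varphi(t)\varphi(t-1)}{\Theta(t)}\,dt.$$
On $[0,1]$ we have $\Theta(t)\le(\varphi(t)+\varphi(t-1))\sum_{k\ge0}e^{-k^2\mu^2/2}$, and the last sum tends to 1. Substituting $t=1/2+z/\mu^2$ gives
$$V_\mu\ge(1-o(1))\frac{\varphi(1/2)}{\mu^2}\int_{-\mu^2/2}^{\mu^2/2}\frac{e^{-z^2/(2\mu^2)}}{2\cosh(z/2)}\,dz=(\pi-o(1))\frac{\varphi(1/2)}{\mu^2}.$$
By Mills' ratio, $c\sim2\varphi(1/2)/\mu^2$. Since $R_\mu\ge V_\mu$, the claim follows. ∎

### A.6 Proof of Theorem 5.4

**The perturbation.** Let $\chi$ be even, smooth and compactly supported, with $\chi(0)=1$ and $|\chi'|\le1$. For $\xi>0$, put $s(x)=\chi(\xi x)\sin2\pi x$. Then $|s(x+1)-s(x)|\le\xi$. As $\xi\to0$, $\mathbb E s'(Z)\to2\pi e^{-\tau}>0$. Fix $\xi$ with $\mathbb E s'(Z)>2\xi$.

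The function $b=(s\varphi)'$ is even, smooth and supported in some interval $[-L,L]$. We need a radial function $\psi$ on $\mathbb R^d$ whose one-dimensional marginal is $b$. Define it by $\hat\psi(\zeta)=\hat b(\sqrt{\zeta\cdot\zeta})$. This function is entire because $\hat b$ is even, and it decays rapidly on $\mathbb R^d$. Also $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|_2$. By the Paley–Wiener–Schwartz theorem, $\psi$ is smooth and supported in the ball of radius $L$. Its integral is zero.

Let $\varphi_d$ be the density of $N(0,\mu^{-2}I_d)$. Since $\|\nabla\psi(y)\|=O(\|y\|)$, the function $p=\varphi_d+\eta\psi$ is a radially decreasing density for small $\eta>0$. If $Y\sim p$, integration by parts gives
$$\mathbb E\|Y\|_2^2=d\mu^{-2}\,(1-2\eta\,\mathbb E s'(Z)).$$
Set $m=1-2\xi\eta$ and $N=Y/m$. For small $\eta$,
$$\mathbb E\|N\|_2^2=d\mu^{-2}\big\{1-2\eta(\mathbb E s'(Z)-2\xi)+O(\eta^2)\big\}<d\mu^{-2}.$$

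**Privacy.** Let $v=me_1$. For $\gamma\ge1$, let $D(m)$ be the value of $\delta_m(\gamma)$ for the noise $Z$. By rotation invariance, and (4) applied on lines parallel to $v$, it suffices to show that
$$\int(p(y)-\gamma p(y+v))_+dy\le D(1)\quad\text{for all }\gamma\ge1.\tag{10}$$

Define $t\ge-1/2$ by $\varphi(t)=\gamma\varphi(t+m)$. Then $D(m)=P(Z>t)-\gamma P(Z>t+m)$ and $D'(m)=\varphi(t)$. The integrand in (10) is $(A+\eta B)_+$, where
$$A(y)=\gamma\varphi_d(y+v)\big(e^{\mu^2m(y_1-t)}-1\big),\qquad B(y)=\psi(y)-\gamma\psi(y+v).$$
Since $A>0$ exactly when $y_1>t$,
$$(A+\eta B)_+\le(A+\eta B)\,\mathbf 1\{y_1>t\}+\eta|B|\,\mathbf 1\{|A|\le\eta|B|\}.\tag{11}$$
The function $B$ vanishes outside the ball of radius $L+1$. On that ball, $|B|\le C\gamma$ and $|A|\ge C^{-1}\gamma\min\{1,|y_1-t|\}$, where $C$ does not depend on $\gamma$ or on $m\in[1/2,1]$.

If $t>L+2$ and $\eta<C^{-2}$, the right side of (11) equals $A_+$. Its integral is $D(m)\le D(1)$.

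If $t\le L+2$, then $\gamma$ lies in a fixed bounded interval. The last term of (11) is $O(\eta)$ and is supported on a set of volume $O(\eta)$. The left side of (10) is therefore at most
$$D(m)+\eta\varphi(t)\{s(t+m)-s(t)\}+O(\eta^2)\le D(m)+\xi\eta\varphi(t)+O(\eta^2).$$
Taylor's theorem gives $D(1)=D(m)+2\xi\eta\varphi(t)+O(\eta^2)$. These error terms are uniform for $t\in[-1/2,L+2]$, where $\varphi(t)$ is bounded away from zero. Hence (10) holds for all sufficiently small $\eta$. ∎
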